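# The optimal probability of approximate stationarity in nonsmooth nonconvex optimization with inexact information

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a locally Lipschitz function with bounded level sets when its values and gradients carry errors of size at most $\delta>0$ and $\theta>0$. An algorithm is judged by the limiting probability that its output lies near a point with a Clarke subgradient of norm at most $c\theta$. For the Euclidean norm in dimension $n\ge2$, the largest probability that can be guaranteed is $\sqrt{1-c^{-2}}$ for $1\le c\le\sqrt2$ and $c/2$ for $\sqrt2\le c\le2$. For $1<c<2$, a gradient sampling method that is given an upper bound on $\delta$ attains this value without knowing $\theta$. No algorithm exceeds it, even on smooth functions and with unlimited evaluations. For an arbitrary norm, we identify the optimal probability with the value of a moment problem. These values also bound from above the guaranteed probability that a run is bounded and has only $c\theta$-stationary accumulation points.

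**Keywords** Inexact information · Gradient sampling · Lower bounds · Nonsmooth optimization · Nonconvex optimization

**Mathematics Subject Classification (2010)** 90C26 · 49J52 · 65K05 · 90C60

## 1 Introduction

When an objective function is evaluated by a simulation or an inner optimization, the errors in its values and gradients need not vanish. A convergence theorem then involves two numbers: the radius of approximate stationarity and the probability with which it is reached. In this paper, we determine the optimal relation between them.

Several families of methods tolerate such errors. Subgradient methods are studied in [17], and nonconvex bundle methods in [8, 14]. The gradient sampling method of [3, 12] is extended to errors with known bounds in [2], with an accuracy that depends on both errors. Hoseini Monjezi and Nobakhtian [9] combine gradient sampling with a proximal bundle method. They conclude that, with probability one, every accumulation point $x^*$ of the serious iterates satisfies
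$$0\in\partial f(x^*)+\bar B(0,\theta), \tag{1}$$
where $\theta$ bounds the gradient errors. Their method uses no error bounds, and the bound $\delta$ on the function errors does not enter (1). As in [8], however, the convexification parameters generated during the run are assumed to be bounded.

We ask what can be guaranteed with no assumption on the run. Let the radius in (1) be $c\theta$. An inexact gradient longer than $\theta$ gives a descent direction, which is the familiar reason why radii above $2\theta$ are within reach. Our subject is the range $1\le c\le2$, where the answer is
$$q(c):=\begin{cases}\sqrt{1-c^{-2}},&1\le c\le\sqrt2,\\[2pt] c/2,&\sqrt2\le c\le2.\end{cases} \tag{2}$$

More precisely, consider locally Lipschitz functions with bounded level sets, and let $\delta,\theta>0$. We measure success by the limiting probability that the output is near a $c\theta$-stationary point; see (3). For the Euclidean norm and $n\ge2$, no algorithm guarantees more than $q(c)$. For $1<c<2$, this value is attained by normalized steps along averaged sample gradients, followed by a weighted random choice of an iterate. The method needs an upper bound on $\delta$, together with either $c$ or $\theta$. We also characterize the optimal probability for every norm and compute it for the maximum norm.

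The lower bound covers statements about all accumulation points as well. Since $q(1)=0$, conclusion (1) cannot be guaranteed with any positive probability when $n\ge2$ and $\delta,\theta>0$. Hence no redesign of the algorithm in [9] yields (1) without an additional assumption. Our matching upper bounds concern the distribution of the output; we do not claim them for all accumulation points of a single run.

The closest probabilistic guarantee known to us is for biased gradient descent on smooth functions. A random iterate $X$ satisfies $\mathbb E\|\nabla f(X)\|^2\le\theta^2+o(1)$ [1], so Markov's inequality gives the probability $1-c^{-2}$. For $c\le\sqrt2$, the optimal probability is the square root of this number. Query lower bounds for tolerances of the order of the bias appear in [16], and limits on the attainable objective value for convex functions in [15]. To our knowledge, the optimal probability has not been determined before.

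Section 2 fixes the model. Section 3 states the algorithm, and Section 4 proves its guarantees. Section 5 gives the matching lower bounds, and Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^n$. Distances and the open and closed balls $B(x,r)$ and $\bar B(x,r)$ refer to this norm. Gradient errors and stationarity are measured in an arbitrary norm $\|\cdot\|_*$. The *Euclidean case* is $\|\cdot\|_*=\|\cdot\|$. We put $t_+=\max\{t,0\}$.

Let $\mathcal F$ be the class of locally Lipschitz functions $f:\mathbb R^n\to\mathbb R$ all of whose level sets $\{f\le t\}$ are bounded. Such a function is differentiable almost everywhere. Its Clarke subdifferential $\partial f$ is upper semicontinuous, has compact convex values, and contains the gradient wherever the latter exists. Following [7], for $r,\nu\ge0$ define
$$\partial^rf(x)=\operatorname{conv}\bigcup_{y\in\bar B(x,r)}\partial f(y),\qquad \rho_r(x)=\min_{a\in\partial^rf(x)}\|a\|_*,\qquad S_\nu=\{x:\rho_0(x)\le\nu\}.$$
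The points of the closed set $S_\nu$ are called *$\nu$-stationary*.

A *$(\delta,\theta)$-oracle* answers a query $x$ with a number $\widehat f(x)$ and a vector $\widehat\nabla f(x)$ such that
$$|\widehat f(x)-f(x)|\le\delta,\qquad \|\widehat\nabla f(x)-a\|_*\le\theta.$$
Here $a\in\partial f(x)$, and $a=\nabla f(x)$ if the gradient exists. The errors may depend measurably on the query and on the past.

An *algorithm* is a measurable, possibly randomized, procedure that produces outputs $X_1,X_2,\dots$, each after finitely many queries. A terminating algorithm repeats its final output. For $c>0$, its *success probability* is
$$\inf_{\varepsilon>0}\ \liminf_{K\to\infty}\ \mathbb P\big(\operatorname{dist}(X_K,S_{c\theta})\le\varepsilon\big). \tag{3}$$
The algorithm *guarantees $p$ at radius $c\theta$* if (3) is at least $p$ for every $f\in\mathcal F$ and every $(\delta,\theta)$-oracle.

Let $\mathcal E_c$ be the event that $\{X_K\}$ is bounded and all its accumulation points lie in $S_{c\theta}$. On this event, $\operatorname{dist}(X_K,S_{c\theta})\to0$. By Fatou's lemma, $\mathbb P(\mathcal E_c)$ is at most (3).

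A *configuration* is a finite family of vectors $a_i$ and weights $p_i\ge0$, together with a center $g$, such that
$$\sum_ip_i=1,\qquad \sum_ip_ia_i=0,\qquad \|a_i-g\|_*\le1\quad\text{for all }i.$$
Taking the infimum over all configurations, we set
$$Q(c):=\inf\sum_{i:\ \|a_i\|_*\le c}p_i. \tag{4}$$
We will show that $Q(c)$ is the largest probability that can be guaranteed.

**Lemma 1** *Let $f\in\mathcal F$, let $C$ be compact, and let $\nu,\varepsilon>0$. There is $\tau>0$ such that $x\in C$ and $\rho_\tau(x)\le\nu+\tau$ imply $\operatorname{dist}(x,S_\nu)\le\varepsilon$.*

*Proof* Otherwise there are $x_j\in C$ and $a_j\in\partial^{1/j}f(x_j)$ with $\|a_j\|_*\le\nu+1/j$ and $\operatorname{dist}(x_j,S_\nu)>\varepsilon$. Along a subsequence, $x_j\to x$ and $a_j\to a$. Upper semicontinuity of $\partial f$ and convexity of $\partial f(x)$ give $a\in\partial f(x)$. Thus $x\in S_\nu$, a contradiction. ∎

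## 3 The weighted gradient sampling algorithm

The algorithm uses two established devices: averaging over a ball [5, 13] and returning a random iterate [6]. It is specified by Borel maps $u:\mathbb R^n\to\bar B(0,1)$ and $w:\mathbb R^n\to[0,\infty]$, which give the direction and the output weight.

**Algorithm 1** The weighted gradient sampling algorithm.

1. **Initialization:** Choose $x^1\in\mathbb R^n$, a bound $D\ge\delta$, an integer $K\ge1$ and a radius $r\in(0,1]$. Compute $\widehat f(x^1)$. Set $\alpha=r/\sqrt{nK}$ and $k=1$.
2. **Gradient sampling:** Draw $K$ points independently and uniformly from $B(x^k,r)$. Let $G_k$ be the mean of the inexact gradients at these points.
3. **Step and stopping test:** Set $u_k=u(G_k)$ and $x^{k+1}=x^k-\alpha u_k$. If $k=K$ or $\widehat f(x^{k+1})>\widehat f(x^1)+2D+1$, set $N=k$ and go to Step 4. Otherwise increase $k$ by one and go to Step 2.
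4. **Output:** Draw $I\in\{1,\dots,N\}$ with probabilities proportional to $w(G_k)$, and return $X=x^I$. If some weight is infinite, take the first such index. If all weights vanish, take $I=1$.

A run makes at most $K^2+K+1$ queries. Function values serve only to keep the iterates in a compact set. The *restarted algorithm* obtains $X_K$, for $K=1,2,\dots$, by running Algorithm 1 from the same $x^1$ with $r=K^{-1/4}$.

In the Euclidean case we take $u(G)=G/\|G\|$, with $u(0)=0$. For $1<c<2$, define
$$s=s(c):=\begin{cases}\sqrt{1-c^{-2}},&c\le\sqrt2,\\[2pt] (c-1)/(2-c),&c\ge\sqrt2.\end{cases}$$
We consider two weights:
$$w(G)=\|G\|^{-s},\qquad w(0)=\infty, \tag{5}$$
$$w(G)=(\theta_K-\|G\|)_+,\qquad \theta_K=(1+K^{-1/8})\theta. \tag{6}$$
Rule (5) does not involve $\theta$, and rule (6) does not involve $c$.

## 4 Global convergence

Throughout this section, $f\in\mathcal F$ and $\theta>0$. By Step 3, the points $x^1,\dots,x^N$ lie in the compact set
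$$C=\{x:f(x)\le f(x^1)+4D+1\}.$$
Let $L$ be a Euclidean Lipschitz constant of $f$ on an open ball containing $C+\bar B(0,2)$. Put $\Delta=f(x^1)-\min f$ and
$$\beta_K=\sqrt{\frac nK}\left(\frac\Delta r+L(3+\ln K)\right).$$
For the restarted algorithm, $\beta_K=O(K^{-1/4})$, and $2Lr\le1$ for all large $K$.

Let $A_k$ be the mean of the true gradients at the points sampled in iteration $k$. With probability one,
$$A_k\in\partial^rf(x^k),\qquad \|A_k-G_k\|_*\le\theta. \tag{7}$$

**Lemma 2** *Suppose that $2Lr\le1$. There is a random variable $E\ge0$, determined before Step 4, such that $\mathbb E[E]\le\beta_K$ and*
$$\frac1N\sum_{k=1}^N\langle A_k,u_k\rangle\le E. \tag{8}$$

*Proof* Let $F(x)$ be the mean of $f$ over $B(x,r)$. Then $F$ is continuously differentiable, and $\nabla F(x)$ is the mean of $\nabla f$ over this ball. On $C+\bar B(0,1)$ we have $|F-f|\le Lr$.

Let $\omega$ be the volume of the unit ball of $\mathbb R^{n-1}$. The symmetric difference of $B(x,r)$ and $B(y,r)$ has volume at most $2\omega r^{n-1}\|x-y\|$. Each ball contains a double cone of volume $2\omega r^n/n$. Hence $\nabla F$ is Lipschitz with constant $nL/r$ on $C+\bar B(0,1)$, and
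$$F(x^{k+1})\le F(x^k)-\alpha\langle\nabla F(x^k),u_k\rangle+\frac{nL\alpha^2}{2r}.$$
Summing gives
$$\frac1N\sum_{k=1}^N\langle\nabla F(x^k),u_k\rangle\le\frac{F(x^1)-F(x^{N+1})}{N\alpha}+\frac L2\sqrt{\frac nK}.$$
If $N<K$, then $f(x^{N+1})>f(x^1)+1$, so the first term on the right is nonpositive. If $N=K$, that term is at most $(\Delta+Lr)/(K\alpha)=\sqrt{n/K}\,(\Delta/r+L)$.

Set $\xi_k=\|A_k-\nabla F(x^k)\|$ for $k\le N$, and $\xi_k=0$ otherwise. The event $\{k\le N\}$ and the point $x^k$ are determined before the samples of iteration $k$ are drawn. Therefore $\mathbb E\xi_k^2\le L^2/K$. Since $1/N\le1/k$ for $k\le N$, inequality (8) holds with
$$E=\sqrt{\frac nK}\left(\frac\Delta r+\frac{3L}2\right)+\sum_{k=1}^K\frac{\xi_k}k.$$
The last sum has expectation at most $L(1+\ln K)/\sqrt K$, so $\mathbb E[E]\le\beta_K$. ∎

The next inequality converts (8) into a probability and explains the choice of $s$.

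**Lemma 3** *Let $1<c<2$, $q=q(c)$ and $s=s(c)$. Put*
$$\gamma_0=\frac s{1+s},\qquad \lambda=\frac{1-q}{\gamma_0^s(1-\gamma_0)}.$$
*Then $0<\lambda\le\mathrm e$. Moreover, whenever $\|a-g\|\le1$ and $\gamma:=\|g\|>0$,*
$$\gamma^{-s}\big(\mathbf 1\{\|a\|\le c\}-q\big)+\lambda\langle a,g/\gamma\rangle\ge0. \tag{9}$$

*Proof* We have $\lambda=(1-q)(1+s)(1+1/s)^s$. The product $(1-q)(1+s)$ equals $1-q^2$ if $c\le\sqrt2$ and $1/2$ otherwise. Thus $\lambda\le\mathrm e$.

The function $\gamma^s(1-\gamma)$ attains its maximum on $(0,\infty)$ at $\gamma_0$, so
$$\lambda\gamma^s(1-\gamma)_+\le1-q. \tag{10}$$
Since $\langle a,g/\gamma\rangle\ge\gamma-1$, this proves (9) when $\|a\|\le c$.

Now let $\|a\|>c$. Then $\gamma>c-1$, and expanding $\|a-g\|^2\le1$ gives
$$\langle a,g/\gamma\rangle\ge b(\gamma):=\frac{c^2-1+\gamma^2}{2\gamma}.$$
The derivative of $\gamma^sb(\gamma)$ has the sign of the increasing function
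$$J(\gamma)=(1+s)\gamma^2-(1-s)(c^2-1).$$

If $c\le\sqrt2$, then $s=q$ and $c^2-1=q^2/(1-q^2)$. It follows that $J(\gamma_0)=0$ and $b(\gamma_0)=q/(1-q^2)$.

If $c\ge\sqrt2$, then $\gamma_0=c-1$. It follows that $J(\gamma_0)=2(c-1)(c^2-2)/(2-c)\ge0$ and $b(\gamma_0)=c$.

In both cases, $\gamma^sb(\gamma)\ge\gamma_0^sb(\gamma_0)$ for all $\gamma>c-1$, and
$$(1-q)\,b(\gamma_0)=q(1-\gamma_0). \tag{11}$$
Consequently,
$$\lambda\gamma^s\langle a,g/\gamma\rangle\ge\lambda\gamma_0^sb(\gamma_0)=q, \tag{12}$$
which is (9). ∎

**Theorem 1** *Consider the Euclidean case, with $f\in\mathcal F$, $\theta>0$, $1<c<2$ and $2Lr\le1$.*

(i) *With the weight (5),*
$$\mathbb P\big(\rho_r(X)\le c\theta\big)\ge q(c)-(8+s)\beta_K/\theta.$$

(ii) *With the weight (6),*
$$\mathbb P\big(\rho_r(X)\le c\theta_K\big)\ge q(c)-2K^{1/8}\beta_K/\theta.$$

*With either weight, the restarted algorithm guarantees $q(c)$ at radius $c\theta$. With (6), it does so for all $c\in(1,2)$ simultaneously.*

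*Proof* Write $q=q(c)$ and condition on everything before Step 4. By (7), $\langle A_k,u_k\rangle\ge\|G_k\|-\theta$. Hence (8) gives
$$\frac1N\sum_{k=1}^N\|G_k\|\le\theta+E. \tag{13}$$

(i) Put $t=E/\theta$. If some $G_k$ vanishes, then $G_I=0$ and $\|A_I\|\le\theta$. Otherwise, Jensen's inequality and (13) show that the mean of the numbers $(\|G_k\|/\theta)^{-s}$ is at least $(1+t)^{-s}$. Apply (9) to $a=A_k/\theta$ and $g=G_k/\theta$, average over $k$, and use (8). The conditional probability of $\|A_I\|\le c\theta$ is then at least
$$q-\lambda t(1+t)^s.$$
If $st\le1$, this is at least $q-\mathrm e^2t\ge q-8t$. If $st>1$, then $q-st<0$. In every case, the conditional probability is at least $q-(8+s)t$. Taking expectations and using (7) proves (i).

(ii) Under the hypotheses of Lemma 3,
$$(1-\gamma)_+\big(\mathbf 1\{\|a\|\le c\}-q\big)+(1-q)\langle a,u(g)\rangle\ge0. \tag{14}$$
For $\|a\|\le c$, this follows from $\langle a,u(g)\rangle\ge\gamma-1$. For $\|a\|>c$, it follows from (10) and (12). It also holds when $g=0$.

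Put $\kappa=\theta_K-\theta$. By (13), the mean of the weights (6) is at least $\kappa-E$. If $E\le\kappa/2$, apply (14) to $a=A_k/\theta_K$ and $g=G_k/\theta_K$, and average. The conditional probability of $\|A_I\|\le c\theta_K$ is at least $q-2E/\kappa$. This bound is trivial if $E>\kappa/2$. Taking expectations proves (ii).

For the restarted algorithm, both error terms tend to zero, $r\to0$, $\theta_K\to\theta$ and $X_K\in C$. Lemma 1 gives the last assertions. ∎

For a general norm, we obtain the direction from convex duality, as in the theory of sharp Chebyshev inequalities [10].

**Theorem 2** *For every norm $\|\cdot\|_*$ and all $c,\theta>0$, there are direction maps, depending on $K$, $c$ and $\theta$, for which the restarted algorithm with $w\equiv1$ guarantees $Q(c)$ at radius $c\theta$.*

*Proof* For an integer $j\ge1$, let
$$\varphi_j(a)=\min\big\{1,\,(1-j(\|a\|_*-c))_+\big\}.$$
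We claim that there is a finite set $\Psi_j\subset\mathbb R^n$ such that, for every $g$, some $\psi\in\Psi_j$ satisfies
$$\varphi_j(a)+\langle a,\psi\rangle>Q(c)-1/j\qquad\text{whenever }\|a-g\|_*\le1. \tag{15}$$

Fix $g$, and let $T$ be the convex hull of the compact set $\{(a,\varphi_j(a)):\|a-g\|_*\le1\}$. The function $m(a)=\inf\{t:(a,t)\in T\}$ is closed, proper and convex. By (4), $m(0)\ge Q(c)$, where $m(0)=+\infty$ is allowed. Since $m$ is the supremum of its affine minorants, it has a minorant $t_0-\langle a,\psi\rangle$ with $t_0>Q(c)-1/j$. As $m\le\varphi_j$ on the unit ball around $g$, this $\psi$ satisfies (15).

For fixed $\psi$, the set of centers $g$ satisfying (15) is open. Thus finitely many vectors suffice for $\|g\|_*\le2$. For the remaining centers, compactness gives a finite subset $V$ of the unit ball of the norm dual to $\|\cdot\|_*$ such that
$$\max_{v\in V}\langle g,v\rangle\ge\tfrac34\|g\|_*\qquad\text{for all }g.$$
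If $\|g\|_*>2$, a maximizing $v$ satisfies $\langle a,2v\rangle>1$ whenever $\|a-g\|_*\le1$. So $\psi=2v$ satisfies (15), and the claim follows.

Order $\Psi_j$, and let $\psi_j(g)$ be its first element satisfying (15). This map is Borel. Choose $M_j\ge1$ with $\|\psi_j\|\le M_j$, and run Algorithm 1 with $u(G)=\psi_j(G/\theta)/M_j$. For $2Lr\le1$, relations (7), (8) and (15) give
$$\mathbb P\big(\rho_r(X)\le(c+1/j)\theta\big)\ge\mathbb E\,\varphi_j(A_I/\theta)\ge Q(c)-\frac1j-\frac{M_j\beta_K}\theta.$$
Let $j=j(K)$ tend to infinity so slowly that $M_{j(K)}\le K^{1/8}$ for all large $K$. Lemma 1 completes the proof. ∎

## 5 Lower bounds

### 5.1 Construction of the hard instances

We realize a configuration as the distribution of the gradient of a periodic function. Packing a domain with pyramids for this purpose is a standard technique in the calculus of variations [4]; see also [11]. We include the proof.

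**Lemma 4** *Let $a_0,\dots,a_d\in\mathbb R^n$ be affinely independent, with $d\ge1$. Suppose that $p_i>0$, $\sum_ip_i=1$ and $\sum_ip_ia_i=0$, and let $\varepsilon\in(0,1)$. In suitable orthonormal coordinates, there are a $\mathbb Z^n$-periodic function $H\in C^\infty(\mathbb R^n)$ and a number $\tau>0$ such that:*

(i) *$\nabla H(z)\in\operatorname{conv}\{a_0,\dots,a_d\}$ for all $z$;*

(ii) *for each $i$, the points $z\in[0,1]^n$ with $\nabla H\equiv a_i$ on $\bar B(z,\tau)$ form a set of volume at least $(1-\varepsilon)p_i$.*

*Proof* The vectors $a_i$ span a subspace of dimension $d$, which we identify with $\mathbb R^d$. We construct $H$ there and let it be constant in the other coordinates.

The origin is interior to $\operatorname{conv}\{a_i\}$ in $\mathbb R^d$, so $P=\{z:\max_i\langle a_i,z\rangle\le1\}$ is compact. The Lipschitz function
$$H_0(z)=\min\big\{0,\ \max_i\langle a_i,z\rangle-1\big\}$$
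vanishes outside $P$, and therefore $\int_P\nabla H_0=0$. Up to a null set, $P$ is partitioned into open sets on which $\nabla H_0=a_i$. By uniqueness of barycentric coordinates, their relative volumes are the numbers $p_i$.

By Vitali's covering theorem, the open unit cube contains finitely many disjoint sets $z_l+t_lP$, with $t_l>0$, whose total volume exceeds $1-\varepsilon$. Extend the function $\sum_lt_lH_0((z-z_l)/t_l)$ periodically. Its gradient belongs to $\{0,a_0,\dots,a_d\}$ almost everywhere, and equals $a_i$ on an open subset $U_i$ of the cube with volume greater than $(1-\varepsilon)p_i$.

Let $H$ be the convolution of this function with a smooth probability density supported in $\bar B(0,\tau)$. Then (i) holds. Moreover, $\nabla H\equiv a_i$ on $\bar B(z,\tau)$ whenever $\bar B(z,2\tau)\subset U_i$. This gives (ii) for small $\tau$. ∎

**Theorem 3** *Fix a norm $\|\cdot\|_*$ and numbers $c,\delta,\theta,\varepsilon>0$. There are $r_0>0$ and a family of $C^\infty$ functions in $\mathcal F$, with bounded first and second derivatives and a common deterministic $(\delta,\theta)$-oracle, such that the following holds. For every algorithm, some member of the family satisfies*
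$$\liminf_{K\to\infty}\mathbb P\big(\rho_{r_0}(X_K)\le c\theta\big)\le Q(c)+\varepsilon. \tag{16}$$
*On this member, the success probability (3) is also at most $Q(c)+\varepsilon$.*

*Proof* We may assume that $Q(c)+\varepsilon<1$. Choose a configuration for which the sum in (4) is less than $Q(c)+\varepsilon/2$. With its vectors and its center $g$ fixed, minimizing that sum over the weights is a linear program. An optimal vertex has affinely independent support, and we retain only this support. Denote the resulting sum by $p$. Since $p<1$, the support contains a nonzero vector, and hence at least two vectors.

Apply Lemma 4 with $\varepsilon/2$. Let $\Omega$ be the periodic set of points $z$ such that $\nabla H\equiv a_i$ on $\bar B(z,\tau)$ for some $i$ with $\|a_i\|_*>c$. Then
$$\operatorname{vol}(\Omega\cap[0,1]^n)\ge(1-\varepsilon/2)(1-p)\ge1-Q(c)-\varepsilon. \tag{17}$$

Choose $\sigma>0$ so small that $\|a_i+y\|_*>c$ whenever $\|a_i\|_*>c$ and $\|y\|\le\sigma$. Put $v(x)=\sigma\sqrt{1+\|x\|^2}$, and choose $t>0$ with $\theta t\max|H|\le\delta$. For $\zeta\in[0,1]^n$, define
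$$f_\zeta(x)=\theta\big(v(x)+tH(x/t+\zeta)\big),\qquad \widehat f=\theta v,\qquad \widehat\nabla f=\theta(\nabla v+g). \tag{18}$$
These functions belong to $\mathcal F$ and have the stated smoothness. The error in the values is at most $\delta$. The error in the gradients is $\theta\|g-\nabla H\|_*$, which is at most $\theta$ by Lemma 4(i).

Set $r_0=t\tau$. If $x/t+\zeta\in\Omega$, then all gradients of $f_\zeta$ on $\bar B(x,r_0)$ lie in one convex set $\theta\bar B(a_i,\sigma)$ with $\|a_i\|_*>c$. Hence $\rho_{r_0}(x)>c\theta$ for the function $f_\zeta$.

The oracle in (18) does not depend on $\zeta$, so neither does the law of $X_K$. For fixed $x$ and uniform $\zeta$, the point $x/t+\zeta$ is uniform modulo $\mathbb Z^n$. By Fubini's theorem and (17),
$$\int_{[0,1]^n}\mathbb P\big(\rho_{r_0}(X_K)\le c\theta\text{ for }f_\zeta\big)\,d\zeta\le Q(c)+\varepsilon$$
for every $K$. Fatou's lemma gives one $\zeta$ satisfying (16). Finally, $\operatorname{dist}(x,S_{c\theta})\le r_0$ implies $\rho_{r_0}(x)\le c\theta$, which proves the last assertion. ∎

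### 5.2 The exact optimal probability

**Theorem 4** *Let $c,\delta,\theta>0$ be given to the algorithm. The largest probability that can be guaranteed on $\mathcal F$ at radius $c\theta$, in the sense of (3), is $Q(c)$. It equals $0$ for $c<1$ and $1$ for $c\ge2$. For $1\le c<2$:*

(i) *in the Euclidean case with $n\ge2$, we have $Q(c)=q(c)$;*

(ii) *for the maximum norm with $n\ge1$, we have $Q(c)=\big(1-n(1-c/2)\big)_+$.*

*Proof* The first assertion follows from Theorems 2 and 3. Two opposite unit vectors show that $Q(c)=0$ for $c<1$. Every configuration has $\|g\|_*\le1$, and hence $\|a_i\|_*\le2$. Thus $Q(c)=1$ for $c\ge2$.

(i) Let $1<c<2$. If a configuration has center $0$, all its vectors have norm at most $1$. For any other center, average (9) with the weights $p_i$. The linear term vanishes, and we obtain $Q(c)\ge q(c)$.

For the converse, use the notation of Lemma 3 and put $b=b(\gamma_0)$. We have $b=c\sqrt{c^2-1}$ if $c\le\sqrt2$ and $b=c$ otherwise, so $b\le c$. With orthonormal vectors $e_1,e_2$, take
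$$g=\gamma_0e_1,\qquad a_0=(\gamma_0-1)e_1,\qquad a_\pm=be_1\pm\sqrt{c^2-b^2}\,e_2.$$
Give $a_0$ the weight $q(c)$ and each of $a_\pm$ the weight $(1-q(c))/2$. The mean is zero by (11). All three vectors are at distance $1$ from $g$, and $\|a_\pm\|=c$. Therefore $Q(c')\le q(c)$ for every $c'<c$. Continuity of $q$ yields $Q\le q$ on $[1,2)$, including $Q(1)=0$.

(ii) View a configuration as a centered random vector $Z$. Fix a coordinate $j$, and assume by symmetry that $g_j\ge0$. Then $Z_j\ge-1$, so $|Z_j|>c$ means $Z_j>c$. If this has positive probability, then $g_j>c-1$, and hence $Z_j+2-c\ge0$. Markov's inequality gives $\mathbb P(Z_j>c)\le1-c/2$. A union bound proves the lower estimate for $Q(c)$.

Conversely, let $c<c'<2$ and $p=1-c'/2$. On a circle of length one, take consecutive arcs $W_1,\dots,W_n$ of length $p$. Their union has length $\min\{1,np\}$. Under the uniform distribution, the vector with coordinates $Z_j=c'-2+2\cdot\mathbf 1_{W_j}$ is centered and satisfies $|Z_j-(c'-1)|=1$. Its norm exceeds $c$ on the union of the arcs. Thus $Q(c)\le(1-np)_+$, and we let $c'\downarrow c$. ∎

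Table 1 compares the Euclidean value with the bound obtained from [1].

**Table 1** Guaranteed probabilities in the Euclidean case, $n\ge2$

| $c$ | $1$ | $1.05$ | $1.2$ | $\sqrt2$ | $1.9$ | $2$ |
|---|---|---|---|---|---|---|
| Second moment bound $1-c^{-2}$ | 0 | 0.093 | 0.306 | 0.500 | 0.723 | 0.750 |
| Optimal value $q(c)$ | 0 | 0.305 | 0.553 | 0.707 | 0.950 | 1 |

### 5.3 Consequences for accumulation points

**Corollary 1** *Consider the Euclidean case with $n\ge2$. Fix an algorithm, $\theta,\varepsilon>0$ and $1\le c<2$.*

(i) *For every $\delta>0$, there are a smooth $f\in\mathcal F$ and a $(\delta,\theta)$-oracle with $\mathbb P(\mathcal E_c)\le q(c)+\varepsilon$.*

(ii) *There are $\delta>0$, a smooth $f\in\mathcal F$ and a $(\delta,\theta)$-oracle with $\mathbb P(\mathcal E_c)\le\varepsilon$.*

*Proof* Part (i) follows from Theorems 3 and 4, since $\mathbb P(\mathcal E_c)$ is at most (3).

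For (ii), choose $c'\in(c,2)$. Carry out construction (18) with the vectors $(c'-2)e_1$ and $c'e_1$, the weights $c'/2$ and $1-c'/2$, and the center $(c'-1)e_1$. The oracle depends on neither $t$ nor $\zeta$. We can therefore first choose $R>0$ such that
$$\mathbb P\Big(R<\sup_K\|X_K\|<\infty\Big)\le\varepsilon.$$
Then take $\zeta\in\Omega\cap[0,1]^n$, $t=R/\tau$ and $\delta=\theta t\max|H|$. The ball $\bar B(0,R)$ contains no $c\theta$-stationary point of $f_\zeta$. Thus $\mathcal E_c$ is contained in the displayed event. ∎

**Remark 1** Apply part (i) with $c=1$ to the method of [9], with a constant proximal parameter and with $X_K$ the latest serious iterate after $K$ iterations. These iterates are bounded, because they do not increase $\widehat f=\theta v$. With probability at least $1-\varepsilon$, the final serious iterate or some accumulation point violates (1). All assumptions of [9] on the objective and the errors hold. A uniform bound on the convexification parameters is therefore a real restriction.

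**Remark 2** By part (ii), an algorithm with no bound on $\delta$ cannot guarantee $\mathcal E_c$ with any positive probability for $c<2$. On the other hand, if $\delta=0$, one can enumerate a dense set and return the best point found, which succeeds with probability one. Thus the optimal probability is $1$ for $\delta=0$ and $Q(c)$ for every $\delta>0$.

## 6 Conclusions

For locally Lipschitz functions with bounded level sets and positive error bounds, the optimal probability of approximate stationarity, in the sense of (3), is the value of the moment problem (4). In the Euclidean case with $n\ge2$ it is given by (2). For $1<c<2$, weighting the iterates by a power of their inexact gradient norms attains it, given a bound on the function error but none on the gradient error.

The hard functions are nonconvex, grow slowly at infinity, and have large curvature when $\delta$ is small. Smaller classes may therefore allow better guarantees. We have not optimized the number of evaluations in Theorem 1. For the event $\mathcal E_c$, we have proved that no probability above $Q(c)$ can be guaranteed; the exact optimum for this event, when $\delta$ is known, is left open.
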